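# On the Critical Scaling of Minimal Sets to Destroy the $k$-Core in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the smallest number of nodes whose removal empties the $k$-core of a random network, for fixed $k\ge3$, near the threshold $c_k$ where the core appears. For the Erdős–Rényi graph with $N\to\infty$ nodes and average degree $c_k+\varepsilon$, with $\varepsilon>0$ small and fixed, this number is $\Theta(\varepsilon^{3/2})N$ with high probability. A simple linear-time algorithm attains this order. The CoreHD algorithm removes $\Omega(\varepsilon/\log(1/\varepsilon))N$ nodes, so its ratio to the optimum diverges as $\varepsilon\to0$. We also consider rules that select all nodes at once, each from its neighborhood of radius $L\le\varepsilon^{-1/2}$ in the core. The best such rule removes order $\varepsilon N/L$ nodes, up to a factor $\log(1/\varepsilon)$.

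## I. INTRODUCTION

Many networks function only as long as each participant keeps enough functioning neighbors. The simplest model deletes nodes of degree less than $k$ until none is left, and what survives is the $k$-core. For $k\ge3$ the core of a random graph disappears abruptly under random damage. It is natural to ask how much less damage suffices when it is chosen well.

Call a set of nodes of a graph $G$ *contagious* if its removal leaves an empty $k$-core, and let $\tau(G)$ be the smallest size of such a set. Equivalently, a contagious set activates the whole graph in the threshold model with thresholds $r_v=d_v-k+1$, where $d_v$ is the degree of $v$.

For sparse random graphs and $k\ge3$, estimates of $\tau$ come mostly from the non-rigorous cavity method [1] and from message passing algorithms [2, 3]. Schmidt, Pfister and Zdeborová [4] obtained upper bounds by analyzing CoreHD [5], which repeatedly removes a node of largest degree from the current core. They compared it with rules that look further, including CI-TM [6], and asked for the best strategy that uses information up to a given distance $L$. The order of the minimal contagious set is known in a different regime, that of a constant activation threshold and large degrees [7–9].

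Here we study the approach to the core threshold $c_k$ of Pittel, Spencer and Wormald [10]. At average degree $c_k+\varepsilon$, their theorem shows that random removal needs a fraction $\Theta(\varepsilon)$ of the nodes. The fragility of the core is governed by its *corona*, the set of nodes of degree exactly $k$, whose clusters become critical at the threshold [11, 12]. Sato [13] analyzed the effect of deleting one random edge. To our knowledge, the order of the optimal attack in this regime was not known.

### A. Summary of the results

The following statements concern $G(N,c/N)$ with $k\ge3$ and $c=c_k+\varepsilon$. The parameter $\varepsilon>0$ is small and fixed, and the statements hold with high probability (w.h.p.) as $N\to\infty$. Implied constants depend only on $k$. Theorem 4 gives the formal version.

*The critical exponent is $3/2$.* The minimal contagious set has size $\Theta(\varepsilon^{3/2})N$. The minimal number of edges whose deletion destroys the core has the same order.

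*An algorithm of optimal order.* Sampling a fraction $\Theta(\varepsilon)$ of the corona, and removing only the sampled nodes that start a long corona path, attains this order. CoreHD exceeds it by a factor $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$.

*The value of information up to distance $L$.* For $L\le\varepsilon^{-1/2}$, our algorithm restricted to radius $L$ removes $O(\varepsilon/L)N$ nodes. Every successful rule of radius $L$ that makes all its choices at once removes $\Omega(\varepsilon/(L\log(1/\varepsilon)))N$ nodes. For this class of rules and near the threshold, this answers the question of [4] up to a logarithm.

We work with general near-critical cores from the configuration model, with an exponential bound on the degree tails. The upper bounds need one further condition, (7) below. Section II proves the lower bound on $\tau$. Section III treats local algorithms and then specializes to Erdős–Rényi graphs. The longer proofs of lemmas are in the Appendix.

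## II. THE ANALYSIS OF THE MINIMAL CONTAGIOUS SET

Nodes outside the core play no role, so we start from the core itself. Fix $k\ge3$. Let $H$ be the configuration multigraph on $n$ nodes with degrees $d_v\ge k$, obtained by pairing half-edges uniformly at random. We assume that the empirical degree distribution converges to $(Q_j)_{j\ge k}$ and that
$$\sum_v2^{d_v}\le An .\tag{1}$$
Put
$$P_j=\frac{jQ_j}{\sum_i iQ_i},\qquad \gamma=1-(k-1)P_k .$$
Thus $1-\gamma$ is the branching ratio of the corona. We assume throughout that $0<\gamma\le\gamma_0$. For Erdős–Rényi cores we shall find $\gamma=\Theta(\sqrt\varepsilon)$.

The positive constants $\gamma_0,a_0,a,\kappa$ (small) and $C$ (large) depend only on $k$ and $A$, and in Theorem 2 also on the constant $B$ introduced there. The values of $\kappa$ and $C$ may change between occurrences. Limits are taken as $n\to\infty$ with $Q$ fixed, and terms such as $o(n)$ and $O(\log n)$ may depend on $\gamma$.

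The word *corona* always refers to the nodes of degree $k$ in the original graph $H$. For a set $S$ of nodes, $e(S)$ is the number of edges inside $S$ and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Let $\eta(s)=s\log(e/s)$. Jensen's inequality and (1) give
$$\operatorname{vol}(S)\le|S|\log_2(An/|S|)\le C\eta(s)n\qquad\text{if }|S|\le sn,\ s\le1.\tag{2}$$

### A. Reduction to a random process on half-edges

We reveal the pairing while peeling, as in [4, 14]. Each half-edge is *held*, *active* or *paired*, and initially all are held. There are three operations.

- Removing a node as a *seed* makes all its held half-edges active.
- A *strike* makes one uniformly chosen held half-edge active.
- A *step* takes the oldest active half-edge and reveals its partner, which is uniform among the other unpaired half-edges. Both become paired. If the partner was held, we say that it and its node are *hit*. Otherwise the step is a *clash*.

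When a strike or a hit leaves a node with $k-1$ held half-edges, the node is removed and these half-edges become active. An *avalanche* is a run of steps that continues until nothing is active. At its end, the held half-edges form the $k$-core of $H$ minus the seeds and the struck edges. Given the history, they are paired uniformly.

Let $W$ be the number of unpaired half-edges. Let $n^*$ be the number of nodes holding exactly $k$ half-edges, and $n^\circ\le n^*$ the number of corona nodes not yet removed.

**Lemma 1.** *There is $a_0>0$ such that the following hold for large $n$.*

*(i) After at most $a_0\gamma n$ operations, $W\ge2n$ and*
$$1-2\gamma\le\frac{k(k-1)n^\circ}{W}\le\frac{k(k-1)n^*}{W-1}\le1-\frac\gamma2 .\tag{3}$$

*(ii) Let $w\le a_0\gamma^2n/8$ with $w=\Omega(n)$. Suppose that seeds and strikes are applied between avalanches, using only the history and independent randomness, and that they directly activate at most $w$ half-edges in total. Then w.h.p. there are at most $3w/\gamma$ steps, and each avalanche started by a strike has $O(\log n)$ steps.*

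*(iii) W.h.p. every connected component of the corona has $O(\log n)$ nodes.*

*Proof.* Initially $W\ge3n$ and both ratios in (3) are $1-\gamma+o(1)$. An operation changes $n^*$ and $n^\circ$ by at most one, and $W$ by at most two. This gives (i).

A step removes a node with conditional probability $kn^*/(W-1)$. By (3), it changes the number of active half-edges by a bounded amount with conditional mean at most $-\gamma/2$. By Azuma's inequality, a supply of $w$ active half-edges is w.h.p. exhausted within $3w/\gamma$ steps. Part (i) applies throughout, since $w+3w/\gamma\le a_0\gamma n/2$.

Likewise, an avalanche that starts with at most $k$ active half-edges ends within $O(\log n)$ steps with probability $1-O(n^{-2})$. A union bound completes (ii). It also gives (iii), because the avalanche of a single corona seed removes its whole corona component. ∎

### B. Small closed sets are sparse

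Fix a sufficiently small $a\le a_0/2$ and set
$$m=\lfloor a\gamma n\rfloor .$$
Call a set of nodes *closed* if it contains every corona node adjacent to it.

**Lemma 2.** *Condition on any history of at most $m$ operations after which nothing is active. Let $H'$ be the current core, with degrees $d'_v$, and put $r'_v=d'_v-k+1$. With probability $1-o(1)$, uniformly in the history, every set $R'$ that is closed in $H'$ and has volume at most $m$ in $H'$ satisfies*
$$e_{H'}(R')\le\sum_{v\in R'}\min(r'_v,2).$$

*Proof.* See Appendix A.1. ∎

### C. The lower bound

A union bound over seed sets, as used in [8, 9], would pay an entropy of order $\log(1/\gamma)$ per seed. We avoid this loss by testing the optimal set against independent random strikes. The accounting is inspired by the Maxwell decoder of [15], which counts degrees of freedom through random guesses.

**Theorem 1.** *For $H$ as above, w.h.p. $\tau(H)\ge\kappa\gamma^3n$.*

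*Proof.* Let $S$ be a minimal contagious set, chosen as a function of $H$.

*A closed part of the cascade.* Remove the nodes of $H$ one at a time, so that each either belongs to $S$ or has at least $r_v$ edges to earlier nodes. Give priority to corona nodes adjacent to the removed set. Since $S$ is contagious, all nodes are eventually removed.

Between two successive times at which the removed set is closed, it gains one node and some corona components adjacent to that node. By (1) and Lemma 1(iii), w.h.p. each such gain has volume $O(\log^2n)$. Hence some initial segment $R$ is closed and has $m/2\le\operatorname{vol}(R)\le m$. By construction,
$$\Phi:=\sum_{v\in R}r_v-e(R)\le\sum_{v\in S\cap R}r_v .\tag{4}$$

*Random strikes.* Return to the intact graph $H$ and remove no seeds. Perform $T=\lfloor\gamma m/(24k)\rfloor$ strikes, each followed by its avalanche. Abandon the process if it needs more than $m/8$ steps. A strike directly activates at most $k$ half-edges, so by Lemma 1(ii) w.h.p. the process is not abandoned.

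Let $H'$ be the resulting core, and put $r'_v=0$ for removed nodes. Then $\lambda_v=r_v-r'_v$ is the number of half-edges of $v$ that were struck or hit. The set $R'=R\cap V(H')$ is closed in $H'$. By Lemma 2, w.h.p.
$$\Phi':=\sum_{v\in R'}r'_v-e_{H'}(R')\ge\sum_{v\in R'}(r'_v-2)_+\ge\sum_{v\in S\cap R}(r'_v-2).\tag{5}$$

*Accounting.* Let $T_R$ be the number of strikes on nodes of $R$, and let $U$ be the number of clashes. The difference $\Phi-\Phi'$ equals $\sum_{v\in R}\lambda_v$ minus the number of revealed edges inside $R$. Each such edge either is a clash or contains a hit half-edge of $R$. Therefore $\Phi-\Phi'\ge T_R-U$. Using (4), (5) and $\lambda-3\le\binom\lambda4$, we obtain
$$T_R-U\le\sum_{v\in S\cap R}(\lambda_v+2)\le5|S|+\sum_v\binom{\lambda_v}4 .\tag{6}$$

*Estimates.* Given $H$, the set $R$ is fixed and each strike is uniform among the held half-edges. At each strike at most $m/4$ half-edges are paired, so $R$ holds at least $m/4$ out of at most $An$. Thus w.h.p. $T_R\ge Tm/(5An)$.

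By Lemma 1(ii), w.h.p. only $O(\log n)$ half-edges are active at any time. A step made at such a time is a clash with probability $O(\log n/n)$. Hence w.h.p. $U=o(n)$.

There are at most $m$ operations, and each strikes or hits a given half-edge with conditional probability at most $1/n$. So
$$\mathbb E\sum_v\binom{\lambda_v}4\le\sum_v\binom{d_v}4\Big(\frac mn\Big)^4\le Aa^4\gamma^4n .$$
By Markov's inequality and (6), with probability at least $3/4-o(1)$,
$$5\tau(H)\ge\Big(\frac{a^2\gamma^3}{120kA}-4Aa^4\gamma^4-o(1)\Big)n .$$
For small $a$ the right side is at least $\kappa\gamma^3n$.

Finally, switching two pairs of the pairing changes $\tau$ by at most two. Azuma's inequality for the pair-exposure martingale (see [16]) gives $\tau(H)=\mathbb E\tau(H)+o(n)$ w.h.p. The bound therefore holds w.h.p., with a smaller $\kappa$. ∎

## III. IMPROVING COREHD WITH LOCAL INFORMATION

A *rule of radius $L$* gives the nodes i.i.d. labels from a finite set. It then decides whether to select $v$ from the tree of non-backtracking walks of length at most $L$ starting at $v$, in which each node carries its label and its degree in $H$. For all but $o(n)$ nodes, this tree is just the ball of radius $L$. All selected nodes are removed as seeds, and the graph is peeled. The rule may depend on $k$ and $Q$, but not on $n$.

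Let $\mathcal T$ be the Galton–Watson tree whose root has $j$ children with probability $Q_j$, and whose other nodes have $j-1$ children with probability $P_j$. The frequencies of labeled neighborhoods of any fixed radius in $H$ converge in probability to their probabilities in $\mathcal T$ [17]. In particular, a rule selects $(s+o(1))n$ nodes w.h.p., where its *density* $s$ is the probability that it selects the root of $\mathcal T$.

If the children of a non-root node are removed independently with probability $x$, they force its removal with probability
$$F(x)=\sum_jP_j\Pr\big(\mathrm{Bin}(j-1,x)\ge j-k+1\big).$$
For the upper bound we assume that the cascade has only one bottleneck:
$$F(x)>x\qquad\text{for all }x\in(B\gamma,1),\tag{7}$$
where $B$ is a constant. With or without this assumption, $F(0)=0$, $F'(0)=1-\gamma$, and $|F''|\le C$ by (1). Hence
$$|F(x)-(1-\gamma)x|\le Cx^2 .\tag{8}$$

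### A. The deep-corona algorithm

> **Algorithm 1: DEEP-CORONA$(q,L)$.**
> 1. Mark each corona node independently with probability $q$.
> 2. Select each marked node that starts a non-backtracking walk of length $L$ inside the corona.
> 3. Remove the selected nodes and peel.

This is a rule of radius $L$, and for fixed $L$ it runs in time $O(n)$. Long paths of vulnerable nodes are also what CI-TM [6] counts. The intuition is that random corona seeds of density $C\gamma^2$ destroy the core, but most of the effect comes from the fraction $O(1/L)$ of them whose avalanches reach distance $L$.

**Theorem 2.** *Assume (7). For every $L\ge1$ there are $q$ and $L'\le L$ such that w.h.p. DEEP-CORONA$(q,L')$ selects a contagious set of at most $C(\gamma^2/L+\gamma^3)n$ nodes.*

*Proof.* By (8) there is a constant $C_1\ge1$ with $z-F(z)\le C_1\gamma^2$ for $0\le z\le B\gamma$. Take $q=4kC_1\gamma^2$, and put $\kappa_1=1/(4kC_1(B+1))$. It suffices to treat $L'=L\le\kappa_1/\gamma$, since for larger $L$ we can use $L'=\lfloor\kappa_1/\gamma\rfloor$.

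*The cost.* Away from the root, the corona of $\mathcal T$ is dominated by the critical branching process with offspring law $\mathrm{Bin}(k-1,1/(k-1))$. By Kolmogorov's estimate, that process survives $L-1$ generations with probability at most $C/L$. The density of the rule is therefore at most $C\gamma^2/L$.

*The cascade on the tree.* For a non-root node $u$, let $E_i(u)$ be the event that some downward path of length $i$ from $u$ consists of corona nodes and ends at a marked node. Let $Z$ be the smallest set of non-root nodes that contains $u$ whenever $E_L(u)$ holds or at least $r_u$ children of $u$ are in $Z$.

The algorithm removes every node of $Z$ after finitely many rounds of peeling. Indeed, if $E_L(u)$ holds, the marked end of the path is selected and the path is peeled up to $u$. Membership of $u$ in $Z$ depends only on the subtree of $u$. Let $z=\Pr(u\in Z)$. We show that $z=1$.

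For $0\le j\le L$ put
$$p_j=\Pr\big(u\notin Z\text{ and }E_i(u)\text{ fails for all }i\ge j\big).$$
If $E_i(u)$ holds for some $i\ge L$, then $u\in Z$. Thus $p_L=1-z$. Let $h$ be the probability that $u$ is neither in the corona nor in $Z$, and let $f(p)=h+P_kp^{k-1}$. Conditioning on the degree and mark of $u$ gives
$$p_0=f(p_0)-qP_kp_0^{k-1},\qquad p_j=f(p_{j-1})\quad(1\le j\le L).$$
Also $p_{L+1}:=f(p_L)=1-F(z)$. On $[p_0,1]$ we have $(1-\gamma)p_0^{k-2}\le f'\le1$. Starting from $p_1-p_0=qP_kp_0^{k-1}$, it follows that $p_0\ge1-z-qL$ and
$$z-F(z)=p_{L+1}-p_L\ge qP_kp_0^{k-1}\big((1-\gamma)p_0^{k-2}\big)^L .\tag{9}$$

In particular $z\ge F(z)$, so by (7) either $z=1$ or $z\le B\gamma$. In the second case $p_0\ge1-(B+1)\gamma$, because $qL\le\gamma$. Then (9) gives
$$z-F(z)\ge\frac q{k-1}\big(1-(B+1)\gamma\big)^{k(L+1)}\ge\frac q{2k}=2C_1\gamma^2 ,$$
contrary to the choice of $C_1$. Hence $z=1$, and the root is almost surely removed after finitely many rounds.

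*The finite graph.* By local convergence, w.h.p. the remaining core has $o(n)$ nodes. Under (1) there is $\delta>0$ such that w.h.p. $H$ has no nonempty subgraph with fewer than $\delta n$ nodes and average degree at least $k$ [14, Lemma 5.1 and Remark 5.2]. So the remaining core is empty. ∎

### B. Limits of local rules

Condition (7) is not used in this subsection. We first show that few removals happen close to the seeds, however the seeds are chosen.

Remove a set $S$ of seeds at the start and run the process of Section II A. Give the seeds *level* $0$. When another node is removed, give it level one plus the smallest level of the nodes whose half-edges hit it.

**Lemma 3.** *Let $1\le L\le1/\gamma$ and $0<s\le a\gamma$. W.h.p., for every $S$ with $|S|\le sn$, at most $CL^2\eta(s)n$ nodes of level at most $2L$ are removed by the end of the first $m$ steps.*

*Proof.* See Appendix A.2. ∎

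A rule of radius $L$ acts independently on the parts of different branches that lie beyond distance $L$. Together with Lemma 3, this stops the cascade on the tree.

**Lemma 4.** *If a rule of radius $L\le1/\gamma$ has density $s>0$ with $\eta(s)\le\kappa\gamma^2/L$, then it eventually removes the root of $\mathcal T$ with probability at most $1/4$.*

*Proof.* See Appendix A.3. ∎

Local convergence controls only a bounded number of rounds of peeling. The next lemma controls the whole cascade. Call a rule of radius $L$ *$\Delta$-bounded* if it selects every node within distance $L$ of a node of degree greater than $\Delta$.

**Lemma 5.** *Fix a $\Delta$-bounded rule and $\delta\in(0,1)$. Let $\pi$ be the probability that the root of $\mathcal T$ is eventually removed when, besides the selected nodes, each node is a seed independently with probability $\delta$. Then w.h.p. the rule and its cascade remove at most $(\pi+o(1))n$ nodes of $H$.*

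*Proof.* See Appendix A.4. ∎

**Theorem 3.** *Let $H$ be as in Section II.*

*(i) For every $L\ge1$, a rule of radius $L$ with density $s\le\kappa\gamma^2/(L\log(1/\gamma))$ w.h.p. fails to destroy the core.*

*(ii) W.h.p. CoreHD removes at least $\kappa\gamma^2n/\log(1/\gamma)$ seeds. The same holds for any algorithm that destroys the core by choosing each seed from the degrees of the current core and independent randomness.*

*Proof.* For $L>1/\gamma$, part (i) follows from Theorem 1. For $L\le1/\gamma$ and small $\kappa$, the value $\eta(s)$ is at most half the bound in Lemma 4. Enlarge the rule to a $\Delta$-bounded one, and add independent seeds of density $\delta$. For large $\Delta$ and small $\delta$, the result is a rule of radius $L$ that still satisfies Lemma 4. By Lemma 5, w.h.p. at least $(3/4-o(1))n$ nodes survive.

In (ii) the choices depend only on the history and independent randomness. Destroying the core takes at least $3n/2$ steps. By Lemma 1(ii), w.h.p. the seeds must therefore have volume greater than $a_0\gamma^2n/8$. Now apply (2). ∎

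### C. Evaluating the results on Erdős–Rényi graphs

Let $\psi(\mu)=\Pr(\mathrm{Po}(\mu)\ge k-1)$ and $g(\mu)=\mu/\psi(\mu)$. The core threshold is $c_k=\min_{\mu>0}g(\mu)$ [10].

**Theorem 4.** *For every $k\ge3$ there are $\varepsilon_0,\kappa,C>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and $L\ge1$, and let $G=G(N,(c_k+\varepsilon)/N)$. Each statement below holds w.h.p. as $N\to\infty$.*

*(a) We have*
$$\kappa\,\varepsilon^{3/2}N\le\tau(G)\le C\varepsilon^{3/2}N .$$
*The same bounds hold for the minimal number of edges whose deletion destroys the $k$-core.*

*(b) With suitable parameters and radius at most $L$, DEEP-CORONA applied to the core selects a contagious set of at most $C(\varepsilon/L+\varepsilon^{3/2})N$ nodes.*

*(c) Any fixed rule of radius $L$ on the core, with density at most $\kappa\varepsilon/(L\log(1/\varepsilon))$, fails to destroy it.*

*(d) CoreHD removes at least $\kappa\varepsilon N/\log(1/\varepsilon)$ seeds.*

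*Proof.* Put $c=c_k+\varepsilon$, and let $\mu$ be the largest root of $g(\mu)=c$. W.h.p. the core has $(\Pr(\mathrm{Po}(\mu)\ge k)+o(1))N$ nodes, of which $(\Pr(\mathrm{Po}(\mu)=j)+o(1))N$ have degree $j$, for each $j\ge k$ [10, 14, 18]. Given its nodes and their degrees, it is a uniform simple graph.

The sum of $2^{\deg_G(v)}$ over all nodes is $(e^c+o(1))N$ w.h.p., so (1) holds with $A$ depending only on $k$. Under (1), the configuration multigraph is simple with probability bounded away from zero [14, Section 6]. Statements that hold w.h.p. for $H$ therefore transfer to the core.

Here $P_j=\Pr(\mathrm{Po}(\mu)=j-1)/\psi(\mu)$, so
$$\gamma=\frac{\mu g'(\mu)}{g(\mu)}=1-(k-1)\Big(\sum_{i\ge0}\frac{(k-1)!\,\mu^i}{(k-1+i)!}\Big)^{-1}.$$
The right side has positive derivative in $\mu$ and increases from $2-k$ to $1$. Thus $g$ first decreases and then increases, and its minimum is nondegenerate. The two roots $\mu_-<\mu$ of $g=c$ lie at distance $\Theta(\sqrt\varepsilon)$ from the minimizer, and $\gamma=\Theta(\sqrt\varepsilon)$.

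Poisson thinning gives $1-F(x)=\psi(\mu(1-x))/\psi(\mu)$. For $0<x<1$ we thus have $F(x)>x$ exactly when $g(\mu(1-x))>c$, that is, when $x>1-\mu_-/\mu$. Hence (7) holds with $B$ depending only on $k$. Theorems 1–3 now give all the statements about nodes.

For edges, removing one endpoint of each deleted edge gives the lower bound. DEEP-CORONA selects only nodes of degree $k$ in the core, so deleting one core edge at each of them gives the upper bound. ∎

Since $\tau$ is increasing under the addition of edges and is at most $N$, it follows that $\tau(G(N,c/N))=\Theta(\min\{1,(c-c_k)^{3/2}\})N$ w.h.p. for every fixed $c>c_k$.

## IV. CONCLUSION

Near the core threshold, random failure and optimal attack have different critical exponents, $1$ and $3/2$. Choosing nodes by degree gains at most a logarithm over random removal. A one-shot rule that looks to distance $L$ gains a factor $L$, up to a logarithm, until the optimal order is reached at $L\asymp\varepsilon^{-1/2}$.

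Several questions remain. We have not identified a limiting constant in Theorem 4(a), and we claim no numerical improvement at the parameters tabulated in [4]. A logarithmic gap separates parts (b) and (c). Part (c) also does not cover rules that recompute neighborhood scores after each removal, such as WEAK-NEIGHBOR [4] and CI-TM [6]. For those we have only the universal bound (a).

## APPENDIX A: PROOFS

### 1. Proof of Lemma 2

All probabilities are conditional on the history, and $W,n^*,n^\circ$ refer to $H'$. Call a connected subgraph $J$ of $H'$ a *skeleton* if it has minimum degree at least two, is not a cycle, and all its nodes of degree two have degree $k$ in $H'$.

Starting from $H'[R']$, repeatedly delete a node $v$ whose current degree is at most $\min(r'_v,2)$. Each remaining component is a cycle or a skeleton. A cycle has as many edges as nodes, so the inequality of the lemma holds unless $R'$ contains a skeleton. We bound the expected number of skeletons that lie in a closed set of volume at most $m$.

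*Counting.* A skeleton has $u\ge1$ nodes of degree at least three, joined by $b\ge3u/2$ paths, possibly closed. Let $\ell_1,\dots,\ell_b\ge0$ be the numbers of interior nodes of these paths, and put $\ell=\sum_i\ell_i$. We may assume $\ell+b\le m$.

By (1), the $u$ nodes and the half-edges used at them can be chosen in at most
$$(An)^u/u!\le(eAn/u)^u\le(Cn/b)^{2b/3}$$
ways. These $2b$ half-edges can be matched as ends of paths in at most $(2b)^b$ ways. The interiors can be chosen in at most $(k(k-1)n^*)^\ell$ ways. Each choice is present with probability at most $(W-2m)^{-\ell-b}$.

For small $a$, Lemma 1(i) gives $W-2m\ge n$ and $k(k-1)n^*/(W-2m)\le e^{-\gamma/4}$. The expected number of skeletons with given $u,b,\ell_1,\dots,\ell_b$ is therefore at most
$$\big(C(b/n)^{1/3}\big)^b\,e^{-\gamma\ell/4}.\tag{10}$$

*The cost of lying in a small closed set.* Condition on the presence of a given $J$, and call its nodes visited. Since $k\ge3$, each interior node has an unused half-edge. Activate one at each of these $\ell$ nodes. Reveal the partners of active half-edges one at a time. When a partner belongs to an unvisited corona node, visit that node and activate its other $k-1$ half-edges.

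Let $Y_t$ be the number of active half-edges after $t$ steps. If $J$ lies in a closed set of volume at most $m$, then so do all visited nodes, and $Y_t$ reaches zero by time $m$.

During the first $m$ steps, at least $n^\circ-2m$ corona nodes are unvisited and at most $km$ half-edges are active. The increments of $Y$ lie in $\{-2,-1,k-2\}$. By (3), for small $a$ their conditional mean is at least
$$-1+\frac{k(k-1)(n^\circ-2m)}W-\frac{km}n\ge-3\gamma .$$
For $\theta\ge0$ put $\varphi=3\gamma\theta+k^2\theta^2$. By Hoeffding's lemma, $\exp(-\theta Y_t-\varphi t)$ is a supermartingale up to time $m$ or extinction. Hence $Y$ reaches zero by time $m$ with probability at most $e^{-\theta\ell+\varphi m}$.

*Summation.* Multiply (10) by this bound, and sum over $u$ and the $\ell_i$. For any $\theta\in[0,1]$, the contribution of a given $b$ is at most
$$b\left(\frac{C(b/n)^{1/3}}{\gamma+\theta}\right)^be^{\varphi m}.\tag{11}$$
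If $b\le\gamma^2m$, take $\theta=0$. Then $(b/n)^{1/3}/\gamma\le a^{1/3}$. If $\gamma^2m<b\le m$, take $\theta=\sqrt{b/m}>\gamma$. Then $\varphi m\le(3+k^2)b$ and
$$(b/n)^{1/3}/\theta=m^{1/2}n^{-1/3}b^{-1/6}\le\big(m/(\gamma n)\big)^{1/3}\le a^{1/3}.$$
In both cases (11) is at most $b(Ca^{1/3})^b$, with $C$ independent of $a$. For small $a$ this is at most $b2^{-b}$. For each fixed $b$, the expression (11) with $\theta=0$ tends to zero. By dominated convergence, the sum over $b$ is $o(1)$. ∎

### 2. Proof of Lemma 3

Fix $S$. Call a step *near* if the active half-edge it takes belongs to a node of level less than $2L$. Every non-seed of level at most $2L$ is hit in a near step. It therefore suffices to bound the number of near steps. Stop the process after $m$ steps, or earlier if this number reaches an integer $K$.

Put $\theta=1/(16kL^2)$. Give each active half-edge at a node of level $j$ the weight $y_j=2\theta(2L-j)_+$. Note that $ky_0\le1$ and $ky_0^2=\theta$. Let $\Psi$ be the total active weight plus $\theta$ times the number of near steps so far.

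Consider a step that takes a half-edge of level $j$. At most $K$ nodes were hit in earlier near steps. The step removes one of them with probability at most $kK/n$, and this adds weight at most $(k-1)y_0$. By (3), it removes some other node with probability at most $1/(k-1)$, and this adds weight $(k-1)y_{j+1}$. A clash only lowers the weight. Using $e^x-1\le x+x^2$ on $[0,1]$, we get
$$\mathbb E\big[e^{\Psi_{t+1}-\Psi_t}\mid\text{history}\big]\le\exp\Big(\theta\mathbf 1_{j<2L}-y_j+y_{j+1}+ky_{j+1}^2+2k^2y_0K/n\Big).$$
The first four terms in the exponent sum to at most zero. Over $m$ steps, the last term sums to at most $8k^2a\gamma L\,\theta K\le\theta K/2$ for small $a$.

Initially $\Psi\le\operatorname{vol}(S)$. The probability of $K$ near steps is therefore at most $\exp(\operatorname{vol}(S)-\theta K/2)$. There are at most $e^{\eta(s)n}$ sets $S$. By (2), a union bound with $K=\lceil CL^2\eta(s)n\rceil$ finishes the proof. ∎

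### 3. Proof of Lemma 4

Let $X(j,D)$ be the probability that the root of $\mathcal T$ is removed when only the selected nodes at distance in $[j,D]$ from it are used as seeds. Then $X(0,D)$ is the probability that the full rule removes the root within $D$ parallel rounds of peeling. We first prove
$$\min\Big\{X(0,D),\frac{a\gamma}{2k}\Big\}\le X(2L+1,D)+CL^2\eta(s).\tag{12}$$

Let $S$ be the set selected in $H$. W.h.p. $|S|\le2sn$. For small $\kappa$ we have $2s\le a\gamma$ and, by (2), $\operatorname{vol}(S)\le m/2$.

Steps take the oldest active half-edge, so nodes are removed in the order of their rounds. Either the first $m$ steps remove all nodes of rounds at most $D$, or they remove only such nodes. In the second case at least $(m-\operatorname{vol}(S))/k\ge m/(2k)$ nodes are removed. By Lemma 3, all but $CL^2\eta(s)n$ of the nodes removed have level greater than $2L$.

Take such a node $v$, of round at most $D$, whose ball of radius $D+L$ is a tree. Follow hits backwards from $v$. Rounds decrease strictly, so every resulting path ends at a seed and has length in $[2L+1,D]$. These seeds suffice to remove $v$. Local convergence now gives (12).

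For $j>L$, the selection of a node at distance at least $j$ from the root depends only on the branch containing it. Let $x(j,D)$ be the probability that a given child of the root is removed within its own branch, by the selected nodes at distance in $[j,D]$ from the root. Independence of the branches gives, for $j>L$,
$$X(j,D)=F_0(x(j,D)),\qquad x(j+1,D+1)=F(x(j,D)),$$
where $F_0(x)=\sum_iQ_i\Pr(\mathrm{Bin}(i,x)\ge i-k+1)$.

We have $F_0(x)\le Ax$ and $F_0'(x)\ge kQ_k(1-x)^{k-1}\ge(1-\gamma)(1-x)^{k-1}$. Using also (8), choose $u=a'\gamma$, with a small constant $a'$, so that
$$F(x)\le(1-\gamma/2)x\ \text{ and }\ F_0'(x)\ge\tfrac12\ \text{ on }[0,u],\qquad F_0(u)<\frac{a\gamma}{2k}.$$

Put $u_D=x(L+1,D)$, which is zero for $D\le L$. We show by induction on $D$ that $u_D\le u$ and $X(0,D)\le F_0(u)$. Since $u_{D-L}\le u$ and $\gamma L\le1$,
$$X(2L+1,D)=F_0\big(F^{\circ L}(u_{D-L})\big)\le F_0\big((1-\gamma L/4)u\big)\le F_0(u)-\gamma Lu/8 .$$
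For small $\kappa$ we have $CL^2\eta(s)\le C\kappa\gamma^2L\le\gamma Lu/8$. So (12) gives $X(0,D)\le F_0(u)$. Then $F_0(u_D)=X(L+1,D)\le X(0,D)$ gives $u_D\le u$.

Letting $D\to\infty$, the root is removed with probability at most $F_0(u)\le1/4$. ∎

### 4. Proof of Lemma 5

We condition on neighborhood types, as in [19], and then use the death processes of [14].

*Types.* Define the *views* $V_i(h)$ of a half-edge $h$ at $v$ as follows. If $d_v>\Delta$, all views equal a symbol $*$. Otherwise $V_0(h)$ records the label and degree of $v$. The view $V_{i+1}(h)$ records these together with the multiset of the views $V_i$ of the partners of the other half-edges at $v$.

The *type* of $h$ is $\alpha=(V_L(h),V_L(h'))$, where $h'$ is its partner. Write $\bar\alpha$ for the reversed pair. There are finitely many types, and the types at a node determine whether it is selected.

Any pairing that joins each type $\alpha$ to type $\bar\alpha$ reproduces the same views, by induction on $i\le L$. Given the labels and types, the pairing is therefore uniform among such pairings.

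*Probabilities on the tree.* For a type $\alpha$ of positive limiting frequency, let $x_\alpha$ be the conditional probability in $\mathcal T$ that the far end of a half-edge of type $\alpha$ is removed within its own branch. The extra seeds of density $\delta$ are included here. Given the types at a node, these events are independent for its different half-edges and have the probabilities $x_\alpha$. This is because selection inside a branch depends on the rest of the tree only through the type of the connecting edge.

If $x_\alpha=1$, add to the selection every node with a half-edge of type $\bar\alpha$. Such nodes are almost surely removed in $\mathcal T$ anyway, so $\pi$ does not change. Selection is still determined by the types at a node. Recompute the $x_\alpha$ and repeat until nothing changes.

Call $\alpha$ *dead* if $x_\alpha=1$, or $x_{\bar\alpha}=1$, or $\alpha$ has zero limiting frequency. Call it *live* otherwise. Reset $x_\alpha=1$ for dead types. Apart from $o(n)$ half-edges, this changes values only at selected nodes. Delete all edges of dead type from $H$ at the start, which can only enlarge the cascade.

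Give the half-edges independent uniform marks in $[0,1]$. Call a half-edge of type $\alpha$ *doomed* if its mark is at most $x_\alpha$. Call a half-edge at $v$ *exposed* if $v$ is selected or at least $r_v$ other half-edges at $v$ are doomed. Let $f_\alpha$ be the limiting fraction of exposed half-edges among those of type $\bar\alpha$. For live $\alpha$, the recursion on the tree reads
$$x_\alpha=\delta+(1-\delta)f_\alpha ,\qquad\text{so that}\qquad f_\alpha<x_\alpha<1.\tag{13}$$

*Revealing the pairing.* For each live type keep a pointer $y_\alpha$, initially zero. To find the partner of an active half-edge of type $\bar\alpha$, raise $y_\alpha$ until it meets the mark of another unpaired half-edge of type $\alpha$. Given the past, the marks of the candidates are independent and uniform on $(y_\alpha,1]$. So the partner is uniform, and $-\log(1-y_\alpha)$ increases by an exponential variable whose rate is the number of candidates.

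Let $n_\alpha=n_{\bar\alpha}$ be the number of half-edges of type $\alpha$. In the time variable $-\log((1-y_\alpha)(1-y_{\bar\alpha}))$, the number of unpaired half-edges of type $\bar\alpha$ is a rate-one death process. When $\alpha=\bar\alpha$, it instead jumps by two at half the rate. By the law of large numbers for these processes [14, Lemmas 4.2 and 4.3], w.h.p. this number equals
$$n_\alpha(1-y_\alpha)(1-y_{\bar\alpha})+o(n)\tag{14}$$
throughout the cascade.

Suppose that some pointer $y_\alpha$ reaches $x_\alpha$, and consider the first such time. So far only doomed half-edges have been hit or deleted, so only exposed half-edges have become active. Hence every half-edge of type $\bar\alpha$ that is not exposed and has mark above $y_{\bar\alpha}$ is still unpaired.

Whether a half-edge is exposed is independent of its own mark, and different nodes use independent marks. By the law of large numbers, made uniform in $y_{\bar\alpha}$ by monotonicity, the number of these half-edges is
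$$n_\alpha(1-f_\alpha)(1-y_{\bar\alpha})+o(n).$$
By (13) and $y_{\bar\alpha}\le x_{\bar\alpha}<1$, this exceeds (14) at $y_\alpha=x_\alpha$ by $\Omega(n)$, a contradiction.

Thus w.h.p. only doomed half-edges are ever hit or deleted. Every removed node is then selected or has at least $r_v$ doomed half-edges. The fraction of such nodes converges to a number $\pi'$ satisfying $\pi=\delta+(1-\delta)\pi'$, and so $\pi'\le\pi$. ∎
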